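# A Nearest-Point Proof of Local Convergence for a Newton–Steffensen-Type Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Argyros and Hilout on a Newton–Steffensen-type method for the inclusion $0\in F(x)+H(x)+G(x)$ in $\mathbb R^n$. Its main hypotheses are a Lipschitz condition on the Clarke Jacobian of $F$, a Hölder condition on the divided differences of $H$, and the pseudo-Lipschitz property of the inverse of a partial linearization. It asserts that every starting point near a solution $x^\star$ admits a sequence of iterates converging with order $1+\gamma$. We obtain each iterate from a point nearest to $(x^\star,0)$ on the graph of the linearized map, without a fixed point theorem, an auxiliary iteration or Ekeland's principle. We reach every error constant $C\ge C_0$ of the original statement, except $C=C_0$ when $\gamma=1$. In that case a counterexample shows that the statement can fail.

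**AMS (MOS) Subject Classification Codes:** 65K10, 49J53, 49M15, 47H04.

**Key Words:** variational inclusion, Newton's method, Steffensen's method, divided difference, pseudo-Lipschitz map, local convergence.

## 1. Introduction

Variational inequalities are a standard source of inclusions. Let $\mathcal K\subseteq\mathbb R^n$ be closed and convex, with normal cone map $N_{\mathcal K}$. A point $x\in\mathcal K$ satisfies $\langle\Pi(x),z-x\rangle\ge0$ for all $z\in\mathcal K$ exactly when $0\in\Pi(x)+N_{\mathcal K}(x)$. This is a generalized equation in the sense of Robinson [15]. We consider the perturbed form

$$0\in F(x)+H(x)+G(x).\tag{1.1}$$

Here $\mathcal D\subseteq\mathbb R^n$ is open, $F:\mathcal D\to\mathbb R^n$ is locally Lipschitz, and $G:\mathbb R^n\rightrightarrows\mathbb R^n$ has closed graph. The map $H:\mathcal D\to\mathbb R^n$ is given with divided differences, that is, matrices $[u,v;H]$ such that

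$$[u,v;H]\,(u-v)=H(u)-H(v)\qquad(u\ne v).\tag{1.2}$$

Given $g_1,g_2:\mathcal D\to\mathcal D$, Argyros and Hilout [2] approximate a solution $x^\star$ of (1.1) by the method

$$0\in F(x_k)+H(x_k)+\big(\Delta F(x_k)+[g_1(x_k),g_2(x_k);H]\big)(x_{k+1}-x_k)+G(x_{k+1}),\tag{1.3}$$

where $\Delta F(x_k)$ belongs to the Clarke Jacobian $\partial^\circ F(x_k)$.

For differentiable $F$, this method is studied in [1, 13]. For subanalytic $F$ and $H=0$, it is treated by Bolte, Daniilidis and Lewis [3] when $G=\{0\}$, and by Cabuzel and Piétrus [4] for set-valued $G$. The main result of [2] is its Theorem 6. Under conditions $(\mathcal P0)$–$(\mathcal P3)$ below, it asserts that for every $C\ge C_0$, with $C_0$ explicit, and every $x_0$ near $x^\star$, iterates exist with

$$\|x_{k+1}-x^\star\|\le C\,\|x_k-x^\star\|^{1+\gamma}\qquad(k\ge0).\tag{1.4}$$

The difficulty is to solve (1.3) for $x_{k+1}$, and two routes are known.

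- The proof in [2] verifies the hypotheses of the set-valued fixed point theorem of Dontchev and Hager [9]. That theorem is in turn proved by constructing a Cauchy sequence.
- For Newton-type schemes in general, one can invoke the stability of metric regularity under Lipschitz perturbations, known as the Lyusternik–Graves theorem [10, Chapter 5]; see [5, 6]. Its usual proofs rest on an iteration, on the same fixed point theorem (as in [8]), or on Ekeland's principle [14].

We use instead the fact that a nonempty closed set in a finite-dimensional space has a point nearest to any given point. On the graph of the right-hand side of (1.3), we take a point nearest to $(x^\star,0)$ in a weighted norm. One application of the pseudo-Lipschitz inequality shows that its second coordinate is zero, so its first coordinate is the next iterate. The same minimal distance gives the error bound and keeps all points in the required neighborhoods.

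The ingredients have precedents. Proposition 4 below is a finite-dimensional statement of Lyusternik–Graves type. Its descent step is the one behind the regularity criteria of Fabian and Preiss [11] and Ioffe [14]. Cibulka, Fabian and Kruger [6], the closest work in method, apply such criteria to Newton-type iterations. Replacing Ekeland's principle by a penalized minimization in $\mathbb R^n$ is an idea of Hiriart-Urruty [12]. The maps $Q$ and $Z$ and the two elementary estimates for $Z$ are those of [2]. Our contribution is the reduction of the whole existence argument to one projection, together with a decision on the borderline constant $C=C_0$. That constant is valid for $\gamma\ne1$ and can fail for $\gamma=1$.

Section 2 fixes the notation. Section 3 contains the theorem, its proof and the counterexample. Section 4 shows that, for $C>C_0$, the same proof works without the Lipschitz condition on $\partial^\circ F$, provided the pseudo-Lipschitz constants are uniform over $\partial^\circ F(x^\star)$.

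## 2. Background material

Vectors carry the Euclidean norm and matrices the operator norm. We write $\mathbb B_r(x)$ for a closed ball and $\operatorname{gph}$ for a graph, and we put $\operatorname{dist}(x,\emptyset)=+\infty$.

**Definition 1.** A set-valued map $\Gamma$ is *pseudo-Lipschitz* around $(\bar w,\bar y)\in\operatorname{gph}\Gamma$ with constants $M,a,b>0$ if

$$\operatorname{dist}(y,\Gamma(w'))\le M\|w-w'\|\quad\text{for all } w,w'\in\mathbb B_b(\bar w),\ y\in\Gamma(w)\cap\mathbb B_a(\bar y).$$

Throughout, $x^\star\in\mathcal D$ solves (1.1). We let $\gamma>0$ and $C_\star>0$ be any numbers such that

$$\|F(x)-F(x^\star)-V(x-x^\star)\|\le C_\star\|x-x^\star\|^{1+\gamma}\quad\text{for all $x$ near $x^\star$ and } V\in\partial^\circ F(x).\tag{2.1}$$

In [2], $F$ is subanalytic and these numbers are supplied by [3]. Subanalyticity has no other role, and we do not assume it. Under the hypotheses of Section 3, such numbers exist in any case (Remark 5).

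The following two textbook facts are not needed for the case $C>C_0$ of the main theorem.

**Lemma 2** ([7, Propositions 2.6.5 and 2.6.2]). *Let $F:\mathcal D\to\mathbb R^n$ be locally Lipschitz.*

1. *If the segment $[u,v]$ lies in $\mathcal D$, then $F(v)-F(u)$ belongs to the convex hull of $\{W(v-u):W\in\partial^\circ F(z),\ z\in[u,v]\}$.*
2. *For each $\varepsilon>0$ and all $x$ near $x^\star$, every element of $\partial^\circ F(x)$ is within distance $\varepsilon$ of an element of $\partial^\circ F(x^\star)$.*

## 3. Local convergence of method (1.3)

**Theorem 3.** *Let $F,H,G$ be as in (1.1) and (1.2), and let (2.1) hold. Assume:*

$(\mathcal P0)$ *For $i=1,2$, the map $g_i:\mathcal D\to\mathcal D$ is $\alpha_i$-Lipschitz with $\alpha_i\in[0,1)$, and $g_i(x^\star)=x^\star$.*

$(\mathcal P1)$ *For some $\nu>0$ and all $u\neq v$, $u'\ne v'$ in $\mathcal D$,*
$$\|[u,v;H]-[u',v';H]\|\le\nu\,(\|u-u'\|^\gamma+\|v-v'\|^\gamma).$$

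$(\mathcal P2)$ *For each $A\in\partial^\circ F(x^\star)$, the map $(A(\cdot-x^\star)+H+G)^{-1}$ is pseudo-Lipschitz around $(-F(x^\star),x^\star)$ with constants $M,a,b$.*

$(\mathcal P3)$ *For some $\sigma>0$, we have $\|V-W\|\le\sigma\|x-y\|$ whenever $x,y\in\mathcal D$, $V\in\partial^\circ F(x)$ and $W\in\partial^\circ F(y)$.*

*Put*
$$K=C_\star+\nu\big(\alpha_1^\gamma+(1+\alpha_2)^\gamma\big),\qquad C_0=MK.$$
*Suppose that $C>C_0$, or that $C=C_0$ and $\gamma\ne1$. Then the following holds for every sufficiently small $\delta>0$. For each $x_0\in\mathbb B_\delta(x^\star)$, and however the matrices $\Delta F(x_k)$ are successively chosen, there is a sequence $(x_k)$ in $\mathbb B_\delta(x^\star)$ that satisfies (1.3) and (1.4) and converges to $x^\star$.*

By $(\mathcal P1)$, the divided difference is uniformly continuous, so it extends uniquely by continuity to pairs $u=v$. We use this extension, for which $(\mathcal P1)$ and (1.2) hold for all pairs. Thus (1.3) makes sense also when $g_1(x_k)=g_2(x_k)$.

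We need three maps. Fix $x\in\mathcal D$, $V\in\partial^\circ F(x)$ and $A\in\partial^\circ F(x^\star)$, and put $B=V+[g_1(x),g_2(x);H]$. Define

$$\begin{aligned}
L(y)&=F(x)+H(x)+B(y-x)+G(y) &&(y\in\mathbb R^n),\\
Q(y)&=F(x^\star)+A(y-x^\star)+H(y)+G(y) &&(y\in\mathcal D),\\
Z(y)&=F(x^\star)+A(y-x^\star)+H(y)-F(x)-H(x)-B(y-x) &&(y\in\mathcal D).
\end{aligned}$$

A step of (1.3) from $x$ consists in solving $0\in L(y)$. The graph of $L$ is closed, because $L$ is $G$ plus an affine map. Moreover $Q=Z+L$ on $\mathcal D$, and $0\in Q(x^\star)$. Condition $(\mathcal P2)$ says that

$$\operatorname{dist}(y,Q^{-1}(w'))\le M\|w-w'\|\quad\text{if } y\in\mathbb B_a(x^\star),\ w\in Q(y),\ w,w'\in\mathbb B_b(0).\tag{3.1}$$

**Proposition 4.** *Assume $(\mathcal P2)$, and let $\lambda,\theta,\delta>0$ satisfy*

$$M(1+\lambda\theta)<\lambda,\qquad \delta\le a,\qquad(\theta+2/\lambda)\,\delta\le b,\qquad\mathbb B_\delta(x^\star)\subseteq\mathcal D.\tag{3.2}$$

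*If $Z$ is $\theta$-Lipschitz on $\mathbb B_\delta(x^\star)$ and $\lambda\|Z(x^\star)\|\le\delta$, then there is $y$ with $0\in L(y)$ and $\|y-x^\star\|\le\lambda\|Z(x^\star)\|$.*

*Proof.* The closed set $\operatorname{gph}L$ contains $(x^\star,-Z(x^\star))$. Let $(y,r)$ be a point of this set nearest to $(x^\star,0)$ in the norm $\|y\|+\lambda\|r\|$. Then

$$\|y-x^\star\|+\lambda\|r\|\le\lambda\|Z(x^\star)\|\le\delta,\tag{3.3}$$

so it suffices to show that $r=0$.

Suppose $r\ne0$. By (3.3), we have $y\in\mathbb B_\delta(x^\star)$ and $\|Z(y)\|+\|r\|\le(\delta/\lambda+\theta\delta)+\delta/\lambda\le b$. Hence (3.1) applies with $w=Z(y)+r\in Q(y)$ and $w'=Z(y)$. Since $M(1+\lambda\theta)<\lambda$, it gives $y'$ with

$$Z(y)\in Q(y')\qquad\text{and}\qquad(1+\lambda\theta)\|y'-y\|<\lambda\|r\|.$$

By (3.3) again, $y'\in\mathbb B_\delta(x^\star)$. So $r'=Z(y)-Z(y')$, which belongs to $L(y')$, satisfies $\|r'\|\le\theta\|y'-y\|$. Therefore

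$$\|y'-x^\star\|+\lambda\|r'\|\le\|y-x^\star\|+(1+\lambda\theta)\|y'-y\|<\|y-x^\star\|+\lambda\|r\|,$$

contrary to the choice of $(y,r)$. ∎

*Proof of Theorem 3.* Let $\delta$ be small enough that $\mathbb B_\delta(x^\star)\subseteq\mathcal D$ and (2.1) holds on this ball. Take $x,y,y'\in\mathbb B_\delta(x^\star)$ and put $t=\|x-x^\star\|$. By (1.2),

$$Z(x^\star)=\big(F(x^\star)-F(x)-V(x^\star-x)\big)+\big([x^\star,x;H]-[g_1(x),g_2(x);H]\big)(x^\star-x),\tag{3.4}$$

$$Z(y)-Z(y')=\big(A-V+[y,y';H]-[g_1(x),g_2(x);H]\big)(y-y').\tag{3.5}$$

Since $\|g_i(x)-x^\star\|\le\alpha_it$, conditions (2.1), $(\mathcal P1)$ and $(\mathcal P3)$ give

$$\|Z(x^\star)\|\le Kt^{1+\gamma},\qquad\|Z(y)-Z(y')\|\le\big(\sigma\delta+2\nu(2\delta)^\gamma\big)\|y-y'\|.\tag{3.6}$$

*The case $C>C_0$.* Put $\lambda=C/K>M$, and fix $\theta>0$ with $M(1+\lambda\theta)<\lambda$. For all small $\delta$, we have (3.2), $\sigma\delta+2\nu(2\delta)^\gamma\le\theta$ and $C\delta^\gamma<1$. Then $\lambda\|Z(x^\star)\|\le Ct^{1+\gamma}\le\delta$, and Proposition 4 yields $y$ with

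$$0\in L(y),\qquad\|y-x^\star\|\le C\|x-x^\star\|^{1+\gamma}\le C\delta^\gamma\|x-x^\star\|.$$

Apply this successively with $x=x_k$ and $V=\Delta F(x_k)$, and set $x_{k+1}=y$. The sequence satisfies (1.3) and (1.4). Because $C\delta^\gamma<1$, it stays in $\mathbb B_\delta(x^\star)$ and converges to $x^\star$.

*The case $C=C_0$, $\gamma\ne1$.* It is enough to obtain the first estimate of (3.6), for small $\delta$, with a positive constant $K'<K$. The preceding argument then applies with $\lambda=C_0/K'>M$.

If $\gamma<1$, Lemma 2(1) and $(\mathcal P3)$ bound the first term of (3.4) by $\sigma t^2$. This is at most $\frac12C_\star t^{1+\gamma}$ for small $\delta$, so we may take $K'=K-\frac12C_\star$.

If $\gamma>1$, join any two points of $\mathbb B_\delta(x^\star)\times\mathbb B_\delta(x^\star)$ by a segment and cut it into $N$ equal parts. By $(\mathcal P1)$, the divided differences at the two ends differ by at most $2\nu N(2\delta/N)^\gamma$, which tends to $0$ as $N\to\infty$. So the second term of (3.4) vanishes, and we may take $K'=C_\star$. ∎

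**Remark 5.** We compare Theorem 3 with the wording of [2, Theorem 6].

1. That theorem asks for a radius $\delta$ below an explicit number $\delta_0>0$. This is covered, since every sufficiently small $\delta$ works.
2. Its conclusion must be read as the existence of a sequence, which is also what its proof constructs. Indeed, $G\equiv\mathbb R^n$ satisfies $(\mathcal P2)$, and then every sequence in $\mathcal D$ satisfies (1.3).
3. By Lemma 2(1), condition $(\mathcal P3)$ makes $F$ differentiable with Lipschitz derivative, and gives (2.1) with $\gamma=1$ and $C_\star=\sigma$.
4. The statement in [2] allows $C=C_0$ for every $\gamma$. Its proof requires a contraction constant in $(0,\,1-C_0/C]$, and so does not reach $C=C_0$.

The one case omitted from Theorem 3 is false in general.

**Example 6.** Take $\mathcal D=\mathbb R$, $x^\star=0$, and

$$F(x)=x+x^2,\quad H(x)=-x^2,\quad G(x)=\{x^2\},\quad g_1(x)=0,\quad g_2(x)=-x/2.$$

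Then $F$ is subanalytic, $[u,v;H]=-(u+v)$ and $Q(y)=\{y\}$. All hypotheses hold with $\gamma=C_\star=\nu=M=1$, $\sigma=2$, $\alpha_1=0$ and $\alpha_2=\frac12$. Thus $C_0=\frac52$, and the first step of (1.3) reads

$$x_1\Big(1+\tfrac52x_0+x_1\Big)=\tfrac52x_0^2.$$

If $-\frac14\le x_0<0$ and $|x_1|\le\frac52x_0^2$, the factor in parentheses lies in $(0,1)$, so the equation cannot hold. Hence (1.4) with $C=C_0$ fails for every choice of $x_1$, at starting points arbitrarily close to $x^\star$.

If $C_\star$ is regarded only as some constant for which (2.1) holds, it may be enlarged by any positive amount. With the enlarged constant in the definition of $C_0$, Theorem 3 gives the conclusion for all $C\ge C_0$ and all $\gamma$.

## 4. An improved local convergence

By Remark 5(3), condition $(\mathcal P3)$ excludes nonsmooth $F$. Our proof does not need it when $C>C_0$, because $A$ may be chosen afresh at each step. This use of the upper semicontinuity of the Jacobian is taken from [5] and [6, Section 5].

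**Theorem 7.** *Let $F,H,G$ be as in (1.1) and (1.2). Assume (2.1), $(\mathcal P1)$, and $(\mathcal P2)$ with the same constants $M,a,b$ for all $A\in\partial^\circ F(x^\star)$. Assume also that $g_i:\mathcal D\to\mathcal D$ satisfies $\|g_i(x)-x^\star\|\le\alpha_i\|x-x^\star\|$ on $\mathcal D$, with $\alpha_i\in[0,1)$, for $i=1,2$. Then the conclusion of Theorem 3 holds for every $C>C_0$.*

*Proof.* Choose $\lambda$ and $\theta$ as in the case $C>C_0$ above. The first estimate of (3.6) is still valid, since it did not use $(\mathcal P3)$ and $Z(x^\star)$ does not depend on $A$.

By Lemma 2(2), for small $\delta$ and any $x\in\mathbb B_\delta(x^\star)$ and $V\in\partial^\circ F(x)$, we can choose $A\in\partial^\circ F(x^\star)$ with $\|A-V\|\le\theta/2$. If also $2\nu(2\delta)^\gamma\le\theta/2$, then (3.5) shows that $Z$ is $\theta$-Lipschitz on $\mathbb B_\delta(x^\star)$. Reduce $\delta$ so that (3.2) holds and $C\delta^\gamma<1$. Proposition 4 then gives the iterates as before. ∎

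**Remark 8.** Take $F(x)=2x+|x|$, $H=0$, $G=\{0\}$, $g_1=g_2=0$ and $x^\star=0$. Then $\partial^\circ F(0)=[1,3]$, so $(\mathcal P3)$ fails, while Theorem 7 applies with $M=1$.

## Conclusion

Under $(\mathcal P0)$–$(\mathcal P3)$ and (2.1), the local convergence theorem for method (1.3) in $\mathbb R^n$ follows from two elementary estimates and one nearest-point argument. The error bound holds for every $C>C_0$, and for $C=C_0$ when $\gamma\ne1$. It can fail for $C=C_0$ when $\gamma=1$. For $C>C_0$, condition $(\mathcal P3)$ can be dropped when the constants in $(\mathcal P2)$ are uniform.
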